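# Mirrored Version Spaces in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Herbrich, Graepel and Campbell bound the generalisation error of a consistent hyperplane by intersecting version space with its mirror image about that hyperplane. We ask how much this construction loses, and find that it costs only a constant factor, whatever the dimension and the sample size. If version space has volume $v$, mirroring at the centre of mass retains volume $v^{8/5}$ up to a logarithmic factor, while in the worst case no centre retains $v^{6/5}$. Our main result admits training errors. If the hyperplanes with at most $m$ errors have volume $e^{-d}$, $d\ge1$, then deleting $O(m)$ examples leaves a version space with a point-symmetric convex subset of volume $(2+m/d)^{-O(d)}$. This is optimal up to the constants. Consequently, for the isotropic prior, the mirror bound of a single hyperplane matches the PAC-Bayesian bound of any posterior up to a constant factor. We also show that the exact maximiser of the mirrored volume can contradict all but an exponentially small part of version space.

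## 1 Introduction

PAC-Bayesian theorems [14, 6] control the average error of a posterior distribution over classifiers. A bound for one hyperplane $\mathbf w$ requires a posterior that represents $\mathbf w$. Herbrich, Graepel and Campbell [12, Section 4.3] proposed the uniform distribution on the largest subset $\mathcal R(\mathbf w)$ of version space that is point-symmetric about $\mathbf w$. They expected this set to be larger for the centre of mass than for the Support Vector Machine (SVM), and suggested maximising its volume. Later work used other devices, including Gaussian posteriors [13], log-concave posteriors [10, 2] and margin arguments [3].

Mirroring looks wasteful. It insists on exact symmetry and on hard boundaries, whereas a general posterior may be skewed and may spread its errors over the whole training set. We ask whether such freedom can give a substantially better bound. We are not aware of earlier work on this question.

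In flat space, the intersection of a convex body with its mirror image is called a Macbeath region. At the centroid it retains a fraction $2^{-n}$ of the volume in dimension $n$ [15], and the known improvements remain exponential in $n$ [4]. The comparison of Macbeath regions with caps [1] and the quantitative fractional Helly theorem [8] also depend on $n$. Such estimates say little about kernel classifiers. The closest dimension-free result is the correlation inequality of Nakamura and Tsuji [16] for convex sets with a common Gaussian barycentre. It implies that mirroring at the centre of mass at most squares the volume. We improve the exponent from $2$ to $8/5$, treat every centre, and determine the optimal order of the loss when training errors are admitted.

Section 2 recalls the bounds to be compared. Section 3 estimates the mirrored volume, and Section 4 applies the estimate to consistent classifiers. Section 5 contains the main result on training errors. Section 6 gives examples that limit what can be proved. Technical lemmas are collected in the appendices.

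Vectors are set in bold, and $a_-=\max(-a,0)$. We write $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ for the standard normal density, distribution function and tail. Entropy is denoted by $H$, and all logarithms are natural.

## 2 Approaches to Bounding the Error of a Linear Classifier

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^\ell$ be a training set, let $\phi$ map into the unit sphere of $\mathbb R^n$, $n\ge2$, and put $\mathbf z_i=y_i\phi(\mathbf x_i)$. The number of training errors and the version space are

$$N(\mathbf g)=|\{i:\langle\mathbf g,\mathbf z_i\rangle\le0\}|,\qquad \mathcal V(S)=\{\mathbf g:N(\mathbf g)=0\}.$$

The prior, written $\mathrm{vol}$, is the standard Gaussian measure. On cones it agrees with the uniform distribution on the sphere used in [12].

No constant below depends on $n$. In an infinite-dimensional feature space the prior is the Gaussian process of the kernel, and our geometric arguments take place in the span of the training points and the classifier in question.

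### 2.1 PAC-Bayesian Analysis

A *posterior* is any probability measure $Q$ whose Kullback–Leibler divergence $D(Q)$ from the prior is finite. If $Q$ has mean $\mathbf u$, its translate by $-\mathbf u$ has divergence $D(Q)-\|\mathbf u\|^2/2$. This and the data processing inequality give, for every set $A$ of positive volume,

$$\|\mathbf u\|^2\le2D(Q),\qquad Q(A)\ln\frac1{\mathrm{vol}(A)}\le D(Q)+\ln2.\tag{1}$$

Let $R(\mathbf g)$ be the generalisation error, counting output zero as an error. Let $R(Q)$ and $N(Q)$ denote averages over $Q$. We use the following standard bounds [14, 6].

**Theorem 1.** *For an iid sample, each of the following holds with probability at least $1-\epsilon$:*

$$R(Q)\le\frac2\ell\Big(N(Q)+D(Q)+\ln\frac1\epsilon\Big)\quad\text{for all }Q,$$

$$R(Q)\le\frac1\ell\Big(D(Q)+\ln\frac1\epsilon\Big)\quad\text{for all }Q\text{ concentrated on }\mathcal V(S).$$

They follow by change of measure from $\mathbb E\,e^{\ell R(\mathbf g)/2-N(\mathbf g)}\le1$ and $\mathbb E[1_{N(\mathbf g)=0}\,e^{\ell R(\mathbf g)}]\le1$, respectively.

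**Definition 1.** The *depth* of a unit vector $\mathbf w$ in $Q$ is

$$\tau(\mathbf w;Q)=\inf\{Q(\langle\mathbf g,\mathbf a\rangle\ge0):\langle\mathbf w,\mathbf a\rangle\ge0\}.$$

We call $Q$ *Bayes-admissible with centre* $\mathbf w$ if $\tau(\mathbf w;Q)\ge1/2$, that is, if $\mathbf w$ implements the majority vote of $Q$.

The depth is the largest $\tau$ such that $\tau R(\mathbf w)\le R(Q)$ for all data distributions on feature space (compare [9]). A log-concave distribution gives mass at least $1/e$ to each closed halfspace containing its mean [5], so the direction of its mean has depth at least $1/e$.

### 2.2 Mirroring

For a unit vector $\mathbf w$ let $\rho\mathbf g=2\langle\mathbf g,\mathbf w\rangle\mathbf w-\mathbf g$.

**Definition 2.** For $\mathbf w\in\mathcal V(S)$ put $\mathcal R_S(\mathbf w)=\mathcal V(S)\cap\rho\mathcal V(S)$. The *mirror complexity* of a unit vector $\mathbf w$ with $r$ deletions is

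$$M_r(\mathbf w)=\min_{S'}\ \ln\frac1{\mathrm{vol}(\mathcal R_{S'}(\mathbf w))}.$$

The minimum is over all $S'$ that are obtained from $S$ by deleting at most $r$ examples and satisfy $\mathbf w\in\mathcal V(S')$. It is infinite if there is no such $S'$.

If $S'$ is nonempty and $\mathbf g\in\mathcal R_{S'}(\mathbf w)$, then $\mathbf g+\rho\mathbf g$ is a positive multiple of $\mathbf w$. Hence the prior conditioned on $\mathcal R_{S'}(\mathbf w)$ is Bayes-admissible with centre $\mathbf w$. This is also true when $S'$ is empty. Theorem 1 therefore yields the mirror bound of [12] and its version with deletions, uniformly in $\mathbf w$ and $r$:

$$R(\mathbf w)\le\frac2\ell\Big(M_0(\mathbf w)+\ln\frac1\epsilon\Big),\qquad R(\mathbf w)\le\frac4\ell\Big(r+M_r(\mathbf w)+\ln\frac1\epsilon\Big).\tag{2}$$

## 3 Estimating the Mirrored Volume

For $\mathbf b\in\mathbb R^\ell$ and $\mathbf u\in\mathbb R^n$ define

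$$G(\mathbf b)=\mathrm{vol}\{\boldsymbol\xi:|\langle\boldsymbol\xi,\mathbf z_i\rangle|\le b_i\text{ for all }i\},\qquad \Gamma(\mathbf u)=G\big((\langle\mathbf u,\mathbf z_i\rangle)_i\big).$$

Lemma 1 in Appendix A shows that, for $\mathbf w\in\mathcal V(S)$ and $t>0$,

$$M_0(\mathbf w)\le\ln\frac1{\Gamma(t\mathbf w)}+\frac{t^2}2+\ln(1+t)+1.\tag{3}$$

Put $\Psi(d)=\frac85d+\ln(1+2\sqrt d)+1$.

**Theorem 2.** *Let $Q$ be any posterior concentrated on $\mathcal V(S)$, and let $\mathbf w$ be the direction of its mean. Then $M_0(\mathbf w)\le\Psi(D(Q))$.*

*Proof.* Write $d=D(Q)$, and let $\mathbf u=t\mathbf w\in\mathcal V(S)$ be the mean. Let $Q_2$ be the law of $(\mathbf X+\mathbf X')/\sqrt2$ for independent $\mathbf X,\mathbf X'\sim Q$. Version space is a convex cone, so $Q_2$ is also concentrated on it. Its mean is $\sqrt2\mathbf u$, and $d_2=D(Q_2)\le2d$.

Lemma 3, applied to $Q$ and to $Q_2$, gives

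$$\ln\frac1{\Gamma(\mathbf u)}\le2d-t^2,\qquad\ln\frac1{\Gamma(\sqrt2\mathbf u)}\le2d_2-2t^2.\tag{4}$$

Since $|\langle\mathbf X-\mathbf X',\mathbf z_i\rangle|\le\langle\mathbf X+\mathbf X',\mathbf z_i\rangle$, Lemma 2 with constant $B$ gives

$$\ln\frac1{\Gamma(\sqrt2\mathbf u)}\le2d-d_2.\tag{5}$$

Eliminating $d_2$ between (4) and (5), we find $\ln(1/\Gamma(\sqrt2\mathbf u))\le(4d-2t^2)/3$. Now apply (3) at $t$ and at $\sqrt2t$. By (1) we have $\sqrt2t\le2\sqrt d$, so with $L=\ln(1+2\sqrt d)+1$,

$$M_0(\mathbf w)\le2d-\frac{t^2}2+L,\qquad M_0(\mathbf w)\le\frac{4d}3+\frac{t^2}3+L.$$

Averaging these inequalities with weights $2/5$ and $3/5$ proves the theorem. □

## 4 Bounds on the Generalisation Error

### 4.1 Application to Bayes Point Machines

Let $P_{\mathcal V}$ be the prior conditioned on version space. Its divergence is $\ln(1/\mathrm{vol}(\mathcal V(S)))$, and the direction of its mean is the normalised centre of mass $\mathbf w_{\rm cm}$.

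**Corollary 1.** *For every $\mathbf w\in\mathcal V(S)$,*

$$M_0(\mathbf w_{\rm cm})\le\Psi\Big(\ln\frac1{\mathrm{vol}(\mathcal V(S))}\Big)\le\Psi(M_0(\mathbf w)).$$

Thus neither the SVM nor the maximiser of the mirrored volume can improve the leading term of the mirror bound for $\mathbf w_{\rm cm}$ by more than a factor $8/5$.

### 4.2 Application to Arbitrary Consistent Classifiers

Let $\mathrm{cap}(\mathbf w)=\mathrm{vol}(\mathcal V(S))\,\tau(\mathbf w;P_{\mathcal V})$. This is the infimum of the volumes to which version space can be reduced by one further example labelled by $\mathbf w$.

**Corollary 2.** *For every $\mathbf w\in\mathcal V(S)$,*

$$\ln\frac1{2\,\mathrm{cap}(\mathbf w)}\le M_0(\mathbf w)\le\Psi\Big(\ln\frac1{\mathrm{cap}(\mathbf w)}\Big).$$

*Proof.* The left inequality follows from the Bayes-admissibility of $\mathcal R_S(\mathbf w)$.

For the right one, minimise $Z(\mathbf a)=\int_{\mathcal V(S)}e^{\langle\mathbf a,\mathbf g\rangle}\,d\mathrm{vol}(\mathbf g)$ over $\mathbf a\perp\mathbf w$. A minimiser exists because $\mathcal V(S)$ contains a ball about $\mathbf w$, which forces $Z(\mathbf a)\to\infty$ as $\|\mathbf a\|\to\infty$. Let $Q$ have density $e^{\langle\mathbf a,\mathbf g\rangle}/Z(\mathbf a)$ on $\mathcal V(S)$ relative to the prior. By stationarity its mean is a multiple of $\mathbf w$, and the multiple is positive because the mean lies in $\mathcal V(S)$. Therefore $D(Q)=\ln(1/Z(\mathbf a))$.

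Restricting the integral to $\langle\mathbf a,\mathbf g\rangle\ge0$ shows that $Z(\mathbf a)\ge\mathrm{cap}(\mathbf w)$. Theorem 2 completes the proof. □

For a classifier of depth $\tau$ in version space, the argument of [9] *multiplies* the volume bound by $1/\tau$. Corollary 2 and (2) show that, up to a constant factor, it suffices to *add* $\ln(1/\tau)/\ell$.

### 4.3 Comparison with Other Consistent Posteriors

**Corollary 3.** *If $\mathbf w\in\mathcal V(S)$ has depth $\tau>0$ in a posterior $Q$ concentrated on $\mathcal V(S)$, then*

$$M_0(\mathbf w)\le\Psi\Big(\frac{D(Q)+\ln2}\tau\Big).$$

*Proof.* Each set $\mathcal V(S)\cap\{\langle\mathbf g,\mathbf a\rangle\ge0\}$ with $\langle\mathbf w,\mathbf a\rangle\ge0$ has $Q$-measure at least $\tau$. Apply (1) and Corollary 2. □

The bound that $Q$ provides for $\mathbf w$ has leading term $D(Q)/(\tau\ell)$. To leading order, the mirror bound is therefore within a factor $16/5$ of the best such bound. It need not be the best one: for instance, the log-concave posterior in the proof of Corollary 2 gives the leading term $e\ln(1/\mathrm{cap}(\mathbf w))/\ell$.

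## 5 Mirroring with Soft Boundaries

A posterior with training errors may err on different examples in each draw. Definition 2 requires one fixed set of deletions. Fixing the most likely set of $m$ errors costs up to about $m\ln(e\ell/m)$ in log-volume, which is unbounded in $\ell$ and provides no symmetry. Our main result removes both defects.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $d\ge1$ and $m>0$, and let $Q$ satisfy $D(Q)\le d$ and $N(Q)\le m$. Then*

$$M_{Cm}(\mathbf w)\le C\,d\ln\Big(2+\frac md\Big)\tag{6}$$

*holds in each of these cases:*

1. *$Q$ is log-concave and its mean is a positive multiple of $\mathbf w$;*
2. *$Q$ is Bayes-admissible with centre $\mathbf w$;*
3. *$Q$ is arbitrary and $\mathbf w$ is suitably chosen from $S$, $d$ and $m$.*

*Proof.* **Case 1.** Let $\mathbf u$ be the mean and put $p_i=Q(\langle\mathbf g,\mathbf z_i\rangle\le0)$. Delete the examples with $p_i>1/10$. There are at most $10m$ of them. If no example remains, the left side of (6) is zero. Otherwise let all notation refer to the remaining examples. By Lemma 5, $\mathbf w$ classifies them correctly.

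Put $s=\lceil\ln(2+m/d)\rceil$ and $\mathbf X=(\mathbf g_1+\dots+\mathbf g_s)/\sqrt s$, where the $\mathbf g_j\sim Q$ are independent. By data processing, the law of $\mathbf X$ has divergence at most $sd$. Set

$$h_i=\sqrt s\,\langle\mathbf u,\mathbf z_i\rangle,\qquad B_i=\Big\lfloor\frac{\langle\mathbf X,\mathbf z_i\rangle_-}{6h_i}\Big\rfloor.$$

Lemma 5 gives $\mathbb EB_i\le1/20$ and $H(B_i)\le12p_ie^{-s}$.

Take an independent copy $\mathbf X'$ with corresponding $B_i'$, and put $\mathbf U=(\mathbf X+\mathbf X')/\sqrt2$ and $\mathbf W=(\mathbf X-\mathbf X')/\sqrt2$. From $|a|=a+2a_-$ we obtain

$$|\langle\mathbf W,\mathbf z_i\rangle|\le b_i:=\langle\mathbf U,\mathbf z_i\rangle+6\sqrt2\,(B_i+B_i'+2)h_i,\qquad\mathbb Eb_i\le20h_i.$$

The entropy of $B=(B_i,B_i')_i$ is at most $24me^{-s}\le24d$. Hence Lemma 2 gives

$$\ln\frac1{\Gamma(20\sqrt s\,\mathbf u)}\le2sd+24d.$$

By (1), $\|20\sqrt s\,\mathbf u\|^2\le800sd$. Inequality (3) now bounds the mirror complexity by an absolute multiple of $sd$, as required.

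**Case 2.** Every example misclassified by $\mathbf w$ is misclassified by $Q$ with probability at least $1/2$. Delete these examples, at most $2m$ in number. For the others define the convex cones

$$K_i=\{\mathbf g:\langle\mathbf g,\mathbf z_i\rangle>0,\ \langle\rho\mathbf g,\mathbf z_i\rangle>0\},$$

and let $N^*(\mathbf g)=|\{i:\mathbf g\notin K_i\}|$.

Almost every $\mathbf g$ can be written as $\|\mathbf g\|(\cos\alpha\,\mathbf w+\sin\alpha\,\boldsymbol\theta)$ with $0<\alpha<\pi$ and a unit vector $\boldsymbol\theta\perp\mathbf w$. By admissibility, the law of $\boldsymbol\theta$ gives mass $1/2$ to every hemisphere. An absolutely continuous law on a sphere with this property is invariant under $\boldsymbol\theta\mapsto-\boldsymbol\theta$ (Funk's theorem; see [18]). We can therefore couple $\mathbf g,\mathbf g'\sim Q$ so that $\boldsymbol\theta'=-\boldsymbol\theta$.

If $\alpha\le\alpha'$, then $\rho\mathbf g$ is a nonnegative combination of $\mathbf w$ and $\mathbf g'$. It is thus correct on every remaining example on which $\mathbf g'$ is correct. The case $\alpha'\le\alpha$ is symmetric, so

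$$\min\{N^*(\mathbf g),N^*(\mathbf g')\}\le N(\mathbf g)+N(\mathbf g').$$

By Markov's inequality the right side is at most $4m$ with probability at least $1/2$. Hence $Q(N^*\le4m)\ge1/4$, and (1) gives $\mathrm{vol}(N^*\le4m)\ge e^{-7d}$.

Lemma 4 supplies a set $T$ such that the prior conditioned on $\bigcap_{i\in T}K_i$ has divergence at most $28d$ and makes at most $16m$ errors on average on the remaining examples. If $T$ is empty, this posterior errs on each example with probability $1/2$. Then at most $32m$ examples remain, and we delete them all.

If $T$ is nonempty, the posterior is log-concave, invariant under $\rho$, and concentrated on $\langle\mathbf g,\mathbf w\rangle>0$. Its mean is therefore a positive multiple of $\mathbf w$, and Case 1 applies.

**Case 3.** Markov's inequality and (1) give $\mathrm{vol}(N\le2m)\ge e^{-4d}$. Apply Lemma 4 to the halfspaces $\{\langle\mathbf g,\mathbf z_i\rangle>0\}$. We obtain a subsample $T$ such that the prior conditioned on its version space has divergence at most $16d$ and makes at most $8m$ errors on $S$ on average. If $T$ is empty, then $\ell\le16m$ and we delete every example. Otherwise take $\mathbf w$ to be the normalised centre of mass for $T$ and apply Case 1. □

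Conditioning the prior on $\{N\le m\}$ gives a purely geometric statement.

**Corollary 4.** *Suppose the hyperplanes with at most $m>0$ training errors have volume at least $e^{-d}$, where $d\ge1$. Then at most $Cm$ examples can be deleted so that the version space of the rest contains a point-symmetric convex set of volume at least $(2+m/d)^{-Cd}$.*

For the statistical consequence, take $m=N(Q)+1$ and $d=D(Q)+1$, and note that $d\ln(2+m/d)\le d+m$.

**Corollary 5.** *With probability at least $1-\epsilon$, all pairs $(Q,\mathbf w)$ as in Theorem 3 satisfy*

$$R(\mathbf w)\le\frac4\ell\Big(\min_r\{r+M_r(\mathbf w)\}+\ln\frac1\epsilon\Big)\le\frac{C'}\ell\Big(N(Q)+D(Q)+1+\ln\frac1\epsilon\Big),$$

*where $C'$ is an absolute constant.*

Case 1 covers Gaussian posteriors with arbitrary covariance, as well as the posteriors of probit and logistic likelihoods. Case 3 also covers the posterior proportional to $e^{-\beta N}$ that arises under random label noise, which in general is neither symmetric nor log-concave. Its bound is matched, up to a constant factor, by a Bayes Point Machine with hard boundaries trained on a suitable subsample.

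## 6 Examples

The first example shows that the order of (6) cannot be improved, even if symmetry is not required.

**Theorem 4.** *For every $A\ge1$ there are $c,L>0$ with the following property. For $d\ge L$ and $m\ge Ld$ there are a training set and a Gaussian posterior with $D(Q)=d$ and $N(Q)\le m$ such that deleting any $Am$ or fewer examples leaves a version space of volume at most $\exp(-cd\ln(m/d))$.*

*Proof.* Let $\ell=\lfloor3Am\rfloor$ and $a^2=2\ln(3A)/d$, with $L$ large enough that $a\le1$. Take $\mathbf z_i$ proportional to $a\mathbf e_0+\mathbf e_i$, where the $\mathbf e_i$ are orthonormal. Let $Q$ be the prior translated by $\sqrt{2d}\,\mathbf e_0$. Each example is misclassified with probability at most $\exp(-a^2d/(1+a^2))\le1/(3A)$, so $N(Q)\le m$.

After the deletions at least $m$ examples remain. Conditioning on $g_0$ bounds their version space volume, for any $x>0$, by

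$$\mathbb E\,\Phi(ag_0)^m\le\bar\Phi(x/a)+e^{-m\bar\Phi(x)}.$$

Choose $x^2=\frac12\ln(m/d)$. For large $L$ we have $\bar\Phi(x)\ge e^{-x^2}$, so the volume is at most

$$\exp\Big(-\frac{d\ln(m/d)}{8\ln(3A)}\Big)+e^{-\sqrt{md}}.$$

Since $\sqrt{md}\ge d\ln(m/d)$, the claim follows. □

For $m<Ld$ the right side of (6) has order $d$. This order is attained by $\lfloor d\rfloor$ orthonormal examples, each repeated more than $Am$ times.

The second example limits the constant in Theorem 2.

**Theorem 5.** *For $\ell$ orthonormal examples in $\mathbb R^\ell$ and $\ell$ sufficiently large, every $\mathbf w\in\mathcal V(S)$ satisfies $\mathrm{vol}(\mathcal R_S(\mathbf w))<\mathrm{vol}(\mathcal V(S))^{6/5}$.*

*Proof.* Here $\mathrm{vol}(\mathcal V(S))=2^{-\ell}$. Comparing a square with a disc of equal area gives Pólya's inequality $(2\Phi(x)-1)^2\le1-e^{-2x^2/\pi}$. Consequently $\vartheta=\max_{x\ge0}e^{-x^2/2}(2\Phi(x)-1)$ satisfies

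$$\vartheta^2\le\max_{0\le y\le1}y^{\pi/2}(1-y)<0.18<2^{-12/5},$$

the maximum being attained at $y=\pi/(\pi+2)$. By independence, $\Gamma(\mathbf u)\le\vartheta^\ell e^{\|\mathbf u\|^2/2}$. Lemma 1 then gives

$$\mathrm{vol}(\mathcal R_S(\mathbf w))\le\bar\Phi(2\sqrt\ell)+2\int_0^{2\sqrt\ell}\Gamma((t+1)\mathbf w)\varphi(t)\,dt\le e^{-2\ell}+2\vartheta^\ell e^{2\sqrt\ell}.$$

For large $\ell$ this is less than $2^{-6\ell/5}$. □

The last example concerns the two suggestions of [12] mentioned in the introduction.

**Theorem 6.** *For every $j\ge1$ there is a training set of $5j$ examples in $\mathbb R^{3j+1}$ such that*

1. *every maximiser of $\mathrm{vol}(\mathcal R_S(\mathbf w))$ has depth at most $2e^{-j/1250}$ in $P_{\mathcal V}$;*
2. *$\mathrm{vol}(\mathcal R_S(\mathbf w_{\rm SVM}))\ge1.007^{\,j}\,\mathrm{vol}(\mathcal R_S(\mathbf w_{\rm cm}))$.*

*Proof.* Consider the pyramid $\Pi=\{(v_1,v_2,s):|v_1|,|v_2|<as,\ s<1\}$. Its centroid has height $3/4$. The overlap of two squares has at most the area of the smaller one. Integrating over $s$ therefore shows, for a point $\mathbf p$ of height $x$, that $\Pi\cap(2\mathbf p-\Pi)$ has Lebesgue measure at most

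$$\tfrac83a^2\psi(x),\qquad\psi(x)=x^3-\max(2x-1,0)^3,$$

with equality if $\mathbf p$ is on the axis. The unique maximiser of $\psi$ on $[0,1]$ is $x^*=(4+\sqrt2)/7>0.773$, and $\psi(x^*)/\psi(3/4)>1.007$. Choose $a$ so that $ax^*/\sqrt{1+a^2}=1-x^*$. The unique centre of a largest ball in $\Pi$ is then $(0,0,x^*)$.

Let version space be the cone generated by $\{(1,\delta\mathbf q):\mathbf q\in\Pi^j\}$, and let $\delta\to0$. In the coordinate $\mathbf q$, the density of the prior on directions is constant up to a factor $1+O(\delta^2)$. Mirroring at $\mathbf p$ is the map $\mathbf q\mapsto2\mathbf p-\mathbf q+O(\delta^2)$.

After rescaling, the mirrored volume thus converges uniformly in $\mathbf p$ to the Lebesgue measure of $\Pi^j\cap(2\mathbf p-\Pi^j)$, which is a product over the $j$ factors. Likewise the rescaled margin converges uniformly to the distance from the boundary of $\Pi^j$. Hence all $j$ heights of every maximiser tend to $x^*$. In each factor the SVM tends to $(0,0,x^*)$ and the centre of mass to $(0,0,3/4)$. This proves the second claim.

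For the first, take the test point whose hyperplane is given by "average height $=0.77$". For small $\delta$ every maximiser lies above it. By Hoeffding's inequality, the fraction of $\Pi^j$ above it is at most $e^{-2j(0.02)^2}=e^{-j/1250}$. □

By contrast, the centre of mass always has depth at least $1/e$.

## 7 Discussion and Conclusion

Exact symmetry and hard boundaries cost only a constant factor in the PAC-Bayesian analysis of linear classifiers. For a given hyperplane, the mirror bound competes with every consistent posterior, with every Bayes-admissible posterior centred at it, and with every log-concave posterior whose mean points along it. If the hyperplane may be chosen, the mirror bound competes with every posterior. Maximising the mirrored volume exactly gains at most a factor $8/5$ in the leading term, and may lose the agreement with the Bayes decision that motivates the centre of mass.

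These comparisons concern the isotropic prior and bounds of the form in Theorem 1. They do not cover arguments tailored to one algorithm, such as the SVM analysis of [11]. We have not optimised the constants in Theorem 3, and we make no claim that the subsample in Case 3 can be found efficiently.

Two questions remain open. We have located the best constant in Theorem 2 only between $6/5$ and $8/5$. We also do not know whether Case 2 of Theorem 3 extends to every fixed positive depth, as Corollary 3 shows it does without training errors.

## A Geometry of Symmetric Slabs

We use Prékopa's theorem [17] that marginals of log-concave functions are log-concave. In particular, $G$ is log-concave. We also use Royen's inequality [19]: $\mathrm{vol}(A\cap A')\ge\mathrm{vol}(A)\mathrm{vol}(A')$ for convex sets $A,A'$ symmetric about the origin. Integrating over level sets shows that bounded, even, log-concave functions are nonnegatively correlated under the prior.

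### A.1 Mirrored Volume in Terms of Slabs

**Lemma 1.** *Let $S$ be nonempty and $\mathbf w\in\mathcal V(S)$ a unit vector. For $\boldsymbol\eta$ standard Gaussian in $\mathbf w^\perp$ put*

$$F(t)=\mathbb P\big(|\langle\boldsymbol\eta,\mathbf z_i\rangle|\le t\langle\mathbf w,\mathbf z_i\rangle\text{ for all }i\big).$$

*Then $\mathrm{vol}(\mathcal R_S(\mathbf w))=\int_0^\infty F(t)\varphi(t)\,dt$, and $\Gamma(t\mathbf w)\le F(t)\le2\Gamma((t+1)\mathbf w)$ for $t>0$. Moreover, (3) holds.*

*Proof.* The identity follows from $\rho(t\mathbf w+\boldsymbol\eta)=t\mathbf w-\boldsymbol\eta$.

Slice the symmetric convex set defining $\Gamma(t\mathbf w)$ perpendicularly to $\mathbf w$. The Gaussian measure of a slice is an even log-concave function of its height. It is therefore largest at height zero, where it equals $F(t)$. This proves the lower bound.

If $\boldsymbol\eta$ satisfies the inequalities defining $F(t)$ and $|r|\le1$, then $\boldsymbol\eta+r\mathbf w$ satisfies those defining $\Gamma((t+1)\mathbf w)$. The upper bound follows because $2\Phi(1)-1>1/2$.

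Finally, $F$ is nondecreasing, so $\mathrm{vol}(\mathcal R_S(\mathbf w))\ge\bar\Phi(t)\Gamma(t\mathbf w)$. The standard estimate $\bar\Phi(t)\ge\varphi(t)/(1+t)$ gives (3). □

### A.2 Symmetrisation

The next lemma adapts the argument of Milman and Pajor [15] to allow side information. Paying for rounded linear forms by their entropy, as we do in Theorem 3, is an idea from discrepancy theory [20].

**Lemma 2.** *Let $\mathbf X,\mathbf X'\sim Q$ be independent, and put $\mathbf U=(\mathbf X+\mathbf X')/\sqrt2$ and $\mathbf W=(\mathbf X-\mathbf X')/\sqrt2$. Let $Q_2$ be the law of $\mathbf U$, and let $B$ be a discrete random variable. Suppose $\mathbf b=\mathbf b(\mathbf U,B)$ is integrable and $|\langle\mathbf W,\mathbf z_i\rangle|\le b_i$ for all $i$ almost surely. Then*

$$\ln\frac1{G(\mathbb E\mathbf b)}\le2D(Q)-D(Q_2)+H(B).$$

*Proof.* The map $(\mathbf X,\mathbf X')\mapsto(\mathbf U,\mathbf W)$ is orthogonal. By the chain rule, the conditional law of $\mathbf W$ given $\mathbf U$ has expected divergence $2D(Q)-D(Q_2)$. Conditioning also on $B$ adds the mutual information $I(\mathbf W;B\mid\mathbf U)\le H(B)$.

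Given $(\mathbf U,B)$, the vector $\mathbf W$ lies in a set of volume $G(\mathbf b)$, so its divergence is at least $\ln(1/G(\mathbf b))$. Jensen's inequality for the convex function $\ln(1/G)$ completes the proof. □

### A.3 A Centred Correlation Inequality

The following is a variant of the inequality of Nakamura and Tsuji [16]. We derive it from Royen's theorem by a doubling argument of the kind used in their work.

**Lemma 3.** *If $Q$ is concentrated on $\mathcal V(S)$ and has mean $\mathbf u$, then $\ln(1/\Gamma(\mathbf u))\le2D(Q)-\|\mathbf u\|^2$.*

*Proof.* Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_J$ be independent standard Gaussian vectors with average $\bar{\boldsymbol\xi}$. For a closed convex set $A$ define

$$f_J^A(\mathbf v)=\mathbb P\big(\boldsymbol\xi_k-\bar{\boldsymbol\xi}+\mathbf v/\sqrt J\in A\text{ for all }k\le J\big).$$

This is the probability that all $\boldsymbol\xi_k$ lie in $A$ given $\sqrt J\bar{\boldsymbol\xi}=\mathbf v$. It is log-concave in $\mathbf v$. Splitting $2J$ vectors into two halves gives

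$$f_{2J}^A(\mathbf v)=\mathbb E\,q_{\mathbf v}(\boldsymbol\xi),\qquad q_{\mathbf v}(\boldsymbol\xi)=f_J^A\Big(\frac{\mathbf v+\boldsymbol\xi}{\sqrt2}\Big)f_J^A\Big(\frac{\mathbf v-\boldsymbol\xi}{\sqrt2}\Big),$$

where $\boldsymbol\xi$ is standard Gaussian. Each $q_{\mathbf v}$ is even and log-concave.

Put $\Lambda_J=\mathbb E[f_J^A(\mathbf v)f_J^A(-\mathbf v)]$ for standard Gaussian $\mathbf v$. Rotation invariance and Royen's inequality give

$$\Lambda_J^2=\mathbb E_{\mathbf v}\mathbb E_{\boldsymbol\xi}[q_{\mathbf v}(\boldsymbol\xi)q_{-\mathbf v}(\boldsymbol\xi)]\ge\Lambda_{2J}.$$

Thus $\mathrm{vol}(A\cap-A)=\Lambda_1\ge\Lambda_J^{1/J}$ whenever $J$ is a power of two.

Let $A_0$ be the closure of $\mathcal V(S)-\mathbf u$, so that $\mathrm{vol}(A_0\cap-A_0)=\Gamma(\mathbf u)$. The translate of $Q$ by $-\mathbf u$ is concentrated on $A_0$ and has mean zero and divergence $d_0=D(Q)-\|\mathbf u\|^2/2$. Draw $\mathbf X_1,\dots,\mathbf X_J$ independently from it and put $\mathbf V=\sqrt J\,\bar{\mathbf X}$. Given $\mathbf V$, the residuals $(\mathbf X_k-\bar{\mathbf X})_k$ lie in a subset of their subspace with Gaussian measure $f_J^{A_0}(\mathbf V)$. Jensen's inequality and the chain rule yield

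$$\ln\frac1{f_J^{A_0}(\mathbf 0)}\le\mathbb E\ln\frac1{f_J^{A_0}(\mathbf V)}\le Jd_0.$$

Now let $A$ be the closed $\delta$-neighbourhood of $A_0$. For $\|\mathbf v\|\le\delta$ we have $f_J^A(\pm\mathbf v)\ge f_J^{A_0}(\mathbf 0)$. Hence

$$\mathrm{vol}(A\cap-A)\ge\mathrm{vol}(\|\mathbf v\|\le\delta)^{1/J}e^{-2d_0}.$$

Let $J\to\infty$ and then $\delta\to0$. □

## B Proofs for Soft Boundaries

### B.1 Passing to a Convex Set

The next proof uses random sampling in the manner of Clarkson and Shor [7].

**Lemma 4.** *Let $K_1,\dots,K_\ell$ be convex sets. Put $N^*(\mathbf g)=|\{i:\mathbf g\notin K_i\}|$ and $K_T=\bigcap_{i\in T}K_i$. If $\mathrm{vol}(N^*\le m)\ge e^{-d}$ with $m,d>0$, then some $T$ satisfies*

$$\mathrm{vol}(K_T)\ge e^{-4d},\qquad\mathbb E[N^*(\mathbf g)\mid\mathbf g\in K_T]\le4m,$$

*where $\mathbf g$ is drawn from the prior.*

*Proof.* Put $\beta=d/m$. Include each index in $T$ independently with probability $1-e^{-\beta}$, and call this law $\pi_0$. Then

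$$Z:=\mathbb E_{\pi_0}\mathrm{vol}(K_T)=\int e^{-\beta N^*}d\mathrm{vol}\ge e^{-2d}.$$

Draw $T$ from $\pi(T)=\pi_0(T)\mathrm{vol}(K_T)/Z$, and then draw $\mathbf g$ from the prior conditioned on $K_T$. The marginal density of $\mathbf g$ relative to the prior is $e^{-\beta N^*}/Z$. Therefore $\mathbb E[1/\mathrm{vol}(K_T)]\le1/Z$ and $\mathbb E\,e^{\beta N^*}=1/Z$. Two applications of Jensen's inequality give

$$\mathbb E_\pi\Big[\ln\frac1{\mathrm{vol}(K_T)}+\beta\,\mathbb E[N^*\mid T]\Big]\le2\ln\frac1Z\le4d.$$

For some $T$ the bracket is at most $4d$. Both of its terms are nonnegative, which proves the lemma. □

### B.2 Entropy of the Boundary Violations

**Lemma 5.** *Let $Y$ have a log-concave density on $\mathbb R$, with $p=\mathbb P(Y\le0)\le1/10$. Then $h=\mathbb EY>0$. If $\bar Y$ is the average of $s\ge1$ independent copies and $B=\lfloor\bar Y_-/(6h)\rfloor$, then $\mathbb EB\le1/20$ and $H(B)\le12pe^{-s}$.*

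*Proof.* We have $\mathbb P(Y\le h)\ge1/e>p$ by [5], so $h>0$. If $p=0$ then $B=0$, so assume $p>0$.

The distribution function of $Y$ is log-concave. Extrapolating from its values at $h$ and $0$ gives

$$\mathbb P(Y\le-th)\le p(ep)^t\qquad(t\ge0).$$

With $\lambda=\frac12\ln(1/(ep))$, integration yields $\mathbb Ee^{\lambda Y_-/h}\le1+p$. The negative part of an average is at most the average of the negative parts. Chernoff's bound therefore gives, for integers $b\ge1$,

$$\mathbb P(B\ge b)\le(1+p)^s(ep)^{3bs}\le(3p/2)^{2bs},$$

where we used $(1+p)e^3p\le9/4$. Summing over $b$ shows that $\mu=\mathbb EB\le2(3p/2)^{2s}\le1/20$.

Among distributions on the nonnegative integers with mean $\mu$, the geometric one has the largest entropy. Since $\ln(1+x)\le\sqrt x$ and $3p/2\le1/e$,

$$H(B)\le\ln(1+\mu)+\mu\ln(1+1/\mu)\le2\sqrt\mu\le2\sqrt2\,(3p/2)^s\le12pe^{-s}.\qquad\square$$
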